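# Bayes Regret in Exponential Family MDPs without a Minimum Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Markov decision processes (MDPs) with bilinear exponential family transitions rely on a lower bound on the curvature of the log-partition function. This paper determines the optimal Bayes regret when that assumption is dropped. Fix a dimension $d\ge2$ and a log-concave prior density. Allow any model with known rewards, finitely many actions, and maximum curvature at most a fixed power (two or more) of the number of steps. Over $T$ episodes of length $H\ge2$, the worst-case Bayes regret of the best algorithm is of order $HT^{\max\{1/2,\,(d-1)/(d+1)\}}$ if the initial state is fixed, and $HT^{(d+1)/(d+3)}$ if it can vary arbitrarily. Both rates hold up to logarithms and constants depending on $d$ and the prior. With a fixed initial state, a $\sqrt T$ guarantee therefore survives exactly when $d\le3$. The lower bounds hold for every prior with a density. Unmodified posterior sampling attains both rates, whereas the optimistic algorithm Exp-UCRL can have linear Bayes regret. The upper bounds follow from an inequality that links exploration to the number of vertices of a random polytope.

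## 1 CURVATURE IN REINFORCEMENT LEARNING

We study episodic reinforcement learning (RL) in the bilinear exponential family model of Chowdhury et al. (2021), whose transitions depend on an unknown $\theta^\star\in\mathbb R^d$. Those authors analyze an optimistic algorithm, Exp-UCRL, and a posterior sampling algorithm, Exp-PSRL. With norm bounds treated as constants, both guarantees have leading term $\tilde O(\sqrt{\beta/\alpha}\,d\sqrt{H^3N})$ after $N$ steps. Here $\alpha$ and $\beta$ bound the eigenvalues of the covariance of the next-state features from below and above, over all states, actions and parameters.

These guarantees are empty when $\alpha=0$, as happens in every finite-state model whose transitions depend on the parameter. Remarks 2 and 5 of that paper raise the question of relaxing the assumption $\alpha>0$. We ask what becomes of its Bayesian guarantee when nothing is assumed about $\alpha$.

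**Curvature in Bandits** The minimum curvature already appears in Filippi et al. (2010). Self-concordance moves it from the leading term to an additive one (Faury et al., 2020; Liu et al., 2024). That term can be avoided on special action sets (Abeille et al., 2021), and Kim et al. (2026) discuss its status in general.

For logistic bandits, Thompson sampling has Bayes regret bounds free of the minimum curvature. They depend instead on the number of actions (Neu et al., 2022) or on an alignment between actions and parameters (Dong et al., 2019; Gouverneur et al., 2024). The closest lower bound to ours is due to Dong et al. (2019). They give priors on finitely many points, each with its own rewarding action, under which regret stays linear for arbitrarily long. So some restriction on the prior is needed. Their examples do not settle the case of a fixed Gaussian, uniform or conjugate prior.

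**Curvature in MDPs** Later work on exponential family MDPs retains lower bounds on curvature or related quantities (Li et al., 2022; Ouhamma et al., 2022). For multinomial logistic transitions, Li et al. (2024) confine the inverse curvature to an additive term, and Boudart et al. (2026) sharpen the leading term. An additive term of this kind gives no information when it exceeds the number of episodes. We are not aware of earlier matching bounds that are uniform in $\alpha$ for a fixed prior density, even in bandits.

**Bilinear Exponential Families** The state space $\mathcal S$ is standard Borel and the action space $\mathcal A$ is finite, of any size. The transitions are

$$P_\theta(ds'|s,a)=\exp\big(\psi(s')^\top M_\theta\,\varphi(s,a)-Z_{s,a}(\theta)\big)\,h_{s,a}(ds'),\qquad M_\theta=\sum_{i=1}^d\theta_iA_i. \tag{1}$$

The features $\psi,\varphi$, the matrices $A_i$ and the base measures $h_{s,a}$ are known. The log-partition functions $Z_{s,a}$ are convex. We assume that they are finite on $\mathbb R^d$ and that, for some $\Lambda>0$,

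$$\nabla^2Z_{s,a}(\theta)\preceq\Lambda I\qquad\text{for all }s,a,\theta. \tag{2}$$

In the notation of Chowdhury et al. (2021), one can take $\Lambda=\beta B_{\varphi,\mathbb A}$ in coordinates where their matrix $\mathbb A$ is the identity. Our upper bounds depend on $\Lambda$ only logarithmically.

**Learning Model and Regret** The reward $R:\mathcal S\times\mathcal A\to[0,1]$ is known, and $\theta^\star$ is drawn from a known prior $\mu$. In episode $t\le T$ the agent runs a policy $\pi^t$ for $H$ steps from a state $s_1^t$. We put $N=TH$. Let $V_\theta^\pi(s)$ be the expected return of $\pi$ from $s$. Let $\pi_\theta$ be the optimal policy given by backward induction, with ties broken in a fixed order. The regret is

$$\mathcal R(N)=\sum_{t=1}^T\Big[V_{\theta^\star}^{\pi_{\theta^\star}}(s_1^t)-V_{\theta^\star}^{\pi^t}(s_1^t)\Big],$$

and the Bayes regret is $\mathbb E[\mathcal R(N)]$.

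Starts are *stationary* if the $s_1^t$ are fresh independent draws from one law that does not depend on $\theta^\star$. This includes a fixed initial state. Starts are *arbitrary* if $s_1^t$ is any, possibly randomized, function of the past interaction.

A probability measure $\nu$ is *$D$-regular* if $\nu\le D\lambda$ for some probability measure $\lambda$ with a log-concave density. Nondegenerate Gaussians and uniform laws on convex bodies are $1$-regular. So is the conjugate prior of Chowdhury et al. (2021), whenever it is proper. Every bounded density with bounded support is $D$-regular for some $D$.

Throughout, $d\ge2$ and

$$\omega=\frac{d-1}{d+1}.$$

The positive constants $c,C$ may change from line to line. They depend only on $d$ unless we say otherwise.

**Outline and Contribution** Section 2 proves an inequality that compares the trajectory law at one parameter with its average behavior under a regular measure. Section 3 states the lower bounds (Theorem 2), the matching guarantees for Exp-PSRL (Theorem 3), and the failure of Exp-UCRL (Theorem 4). Section 4 constructs the examples that prove Theorems 2 and 4. Section 5 proves Theorem 3.

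## 2 CONVEX HULLS AND TRANSITION DYNAMICS

Fix a policy $\pi$ and a law for the initial state. Let $Q_\theta^\pi$ be the law of the trajectory $y=(s_1,a_1,\dots,s_{H+1})$. Its density with respect to $Q_0^\pi$ is

$$q_\theta^\pi(y)=\exp\sum_{k=1}^H\Big(\psi(s_{k+1})^\top M_\theta\,\varphi(s_k,a_k)-Z_{s_k,a_k}(\theta)+Z_{s_k,a_k}(0)\Big). \tag{3}$$

For each $y$, this is positive and log-concave in $\theta$, whatever the value of $\alpha$.

We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Theorem 1** (Comparison through convex hulls). *Let $\nu$ be $D$-regular. There is a measurable function $n_\nu:\mathbb R^d\to\{1,2,\dots,\infty\}$ with the following properties.*

*(i) For all $x>0$, $\ \nu(n_\nu>x)\le CD^\omega x^{\omega-1}$.*

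*(ii) If $n_\nu(\theta)<\infty$, then for every policy $\pi$ and every probability measure $Q\ll Q_0^\pi$,*

$$\mathrm{TV}(Q_\theta^\pi,Q)^2\le8\,n_\nu(\theta)\int\mathrm{Hel}^2(Q_{\theta'}^\pi,Q)\,\nu(d\theta').$$

The policy in (ii) may depend on $\theta$. So a policy that reveals much about one parameter must also reveal something about an average parameter, with a loss that depends only on $\nu$.

We take $n_\nu(\theta)$ to be the number of samples from $\nu$ needed to enclose $\theta$ in their convex hull with probability one half. Hayakawa et al. (2023) studied this quantity. Its tail is controlled by the next lemma.

**Lemma 1.** *If $X_0,\dots,X_n$ are i.i.d. from a $D$-regular measure $\nu$ and $n\ge1$, then*

$$\mathbb P\big(X_0\notin\mathrm{conv}(X_1,\dots,X_n)\big)\le CD^\omega n^{\omega-1}.$$

The rate in $n$ is classical for uniform laws (Bárány and Larman, 1988). Brunel (2017) obtained it for bounded densities on a ball. We include a proof because we need unbounded supports and the sharp power of $D$. It uses the vertex count of Efron (1965) and a packing device of Dudley (1974).

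*Proof.* The claim is affine invariant, so we may assume that the dominating measure $\lambda$ has mean zero and identity covariance. Every log-concave density with these moments is at most $Ce^{-c|x|}$ (Kim and Samworth, 2016, Theorem 2).

Call $X_i$ a vertex if it lies outside the convex hull of the other points. By symmetry, it suffices to show that the expected number of vertices is at most $C(nD)^\omega$. For $k\ge1$ put

$$U_k=\{k-1\le|x|<k\},\qquad v_k=nDk^de^{-ck}.$$

We show that $U_k$ contains at most $Cv_k^\omega$ vertices in expectation. Summing over $k$ then proves the lemma.

The expected number of points in $U_k$ is at most $Cv_k$, which settles the case $v_k<1$. Otherwise set $\rho=v_k^{-2/(d+1)}\le1$. Let $\mathcal K_i$ be the convex hull of the points $X_j\in U_k$ with $j\ne i$. A vertex $X_i\in U_k$ is at positive distance from $\mathcal K_i$, where the distance to the empty set is infinite. We count two kinds of vertices.

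*Distance at most $k\rho$.* By Steiner's formula and the monotonicity of its coefficients, the set $\{x:0<\mathrm{dist}(x,\mathcal K_i)\le k\rho\}$ has volume at most $Ck^d\rho$. Since $\mathcal K_i$ is independent of $X_i$, the expected number of these vertices is at most $Cv_k\rho=Cv_k^\omega$.

*Distance greater than $k\rho$.* Write $x_i=X_i/k$. For each such vertex there is a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\rho$ for all other $X_j\in U_k$. Choose $t_i\ge1$ so that $z_i=x_i+t_iu_i$ has norm $2$. For two such vertices, the inequality $|v+w|^2\ge4\langle v,w\rangle$ gives

$$|z_i-z_j|^2\ge4\langle x_i-x_j,\ t_iu_i-t_ju_j\rangle\ge8\rho.$$

A sphere of radius $2$ holds at most $C\rho^{-(d-1)/2}=Cv_k^\omega$ points with this separation. ∎

*Proof of Theorem 1.* Let $X_1,X_2,\dots$ be i.i.d. from $\nu$. Define $n_\nu(\theta)$ as the least $n$ with $\mathbb P(\theta\in\mathrm{conv}(X_1,\dots,X_n))\ge1/2$. For $x\ge1$, part (i) follows from Markov's inequality and Lemma 1 with $n=\lfloor x\rfloor$. For $x<1$ it is trivial.

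For (ii), drop the superscript $\pi$ and let $q$ be the density of $Q$. If $\theta\in\mathrm{conv}(X_1,\dots,X_n)$, log-concavity gives $q_\theta\ge\min_iq_{X_i}$ pointwise. Hence

$$(q-q_\theta)_+\le\max_i(q-q_{X_i})_+\le2\sqrt q\,\max_i\big|\sqrt q-\sqrt{q_{X_i}}\big|.$$

Integrating and applying Cauchy–Schwarz,

$$\mathbf 1\{\theta\in\mathrm{conv}(X_1,\dots,X_n)\}\,\mathrm{TV}(Q_\theta,Q)^2\le4\sum_{i=1}^n\mathrm{Hel}^2(Q_{X_i},Q).$$

Take expectations with $n=n_\nu(\theta)$. ∎

## 3 BAYES REGRET IN BILINEAR EXPONENTIAL MDPS

### 3.1 Optimal Rates and the Exp-PSRL Algorithm

The lower bounds do not rely on a specially designed prior.

**Theorem 2** (Lower bounds for every prior density). *Let $d\ge2$ and let $\mu$ have a Lebesgue density. There are $c_\mu,T_\mu>0$ such that the following hold for all $T\ge T_\mu$ and $H\ge2$.*

*(a) There is a model (1) with a fixed initial state in which every algorithm has*

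$$\mathbb E[\mathcal R(N)]\ge c_\mu\,H\,T^{\max\left\{\frac12,\,\frac{d-1}{d+1}\right\}}.$$

*(b) There is a model (1), with a deterministic sequence of initial states known in advance, in which every algorithm has*

$$\mathbb E[\mathcal R(N)]\ge c_\mu\,H\,T^{\frac{d+1}{d+3}}.$$

*The models depend on $\mu$ and $T$, and satisfy (2) with $\Lambda\le T^2$. They can be chosen with finitely many states, three in case (a). Alternatively, they can be chosen with $\alpha>0$ and $\beta/\alpha\le T^3$.*

Exp-PSRL is posterior sampling (Osband et al., 2013) applied to model (1). In episode $t$ it draws $\tilde\theta_t$ from the posterior $\mu_t$ and runs $\pi_{\tilde\theta_t}$. As in Chowdhury et al. (2021), sampling and planning are exact.

**Theorem 3** (Bayes regret of Exp-PSRL without minimum curvature). *Let $d\ge2$, assume (2), and let $\mu$ be $D$-regular. Put $L=\log\big(eN(1+\Lambda\,\mathbb E|\theta^\star|^2)\big)$.*

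*(a) With stationary starts,*

$$\mathbb E[\mathcal R(N)]\le CH\cdot\begin{cases}D^{1/4}\,T^{1/2}\,L,&d=2,\\ (DT)^{1/2}\,L^2,&d=3,\\ (DT)^{\frac{d-1}{d+1}}\,L^{\frac4{d+1}},&d\ge4.\end{cases}$$

*(b) With arbitrary starts,*

$$\mathbb E[\mathcal R(N)]\le CH\,D^{\frac{d-1}{d+3}}\,T^{\frac{d+1}{d+3}}\,L^{\frac2{d+3}}.$$

For a fixed regular prior and $\Lambda$ polynomial in $N$, we have $L=O(\log N)$. The two theorems then match in $H$ and $T$ up to logarithms. The optimal exponents of $T$ are as follows.

| $d$ | 2 | 3 | 4 | 5 | general |
|---|---|---|---|---|---|
| stationary starts | 1/2 | 1/2 | 3/5 | 2/3 | $\max\{\frac12,\frac{d-1}{d+1}\}$ |
| arbitrary starts | 3/5 | 2/3 | 5/7 | 3/4 | $\frac{d+1}{d+3}$ |

**Remark 1.** Suppose that the initial state is fixed and the prior is regular. For $d\in\{2,3\}$, Exp-PSRL keeps its $\sqrt T$ guarantee with no dependence on $\alpha$ and only logarithmic dependence on $\beta$. For $d\ge4$, no algorithm has such a guarantee, even if one assumes $\alpha>0$ and allows any power of $\log(\beta/\alpha)$. This is consistent with bounds that have an additive term in $\beta/\alpha$, since that ratio exceeds $T$ in the examples responsible.

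**On the Dependency on $d$** The exponents have a geometric explanation. A spherical shell of thickness $\rho$ has prior mass of order $\rho$, and searching it with thin caps takes about $\rho^{-(d-1)/2}$ episodes. The agent either pays for this search or loses about $\rho T$ by ignoring the shell. The two costs balance at $T^\omega$, which is also the order of the number of vertices of the convex hull of $T$ uniform points in a ball. Changing initial states can present $1/\rho$ shells in turn, which gives the second exponent. Theorem 3 shows that no model does substantially worse. We treat $d$ as fixed and do not optimize the constants.

**On the Dependency on $D$** The powers of $D$ are optimal in part (b), and in part (a) for $d\ge3$. Remark 2 proves this for $D\le cT^{2/(d-1)}$. Beyond that range these bounds are already of order $HT$.

### 3.2 The Exp-UCRL Algorithm

Exp-UCRL runs the policy with the largest value over a confidence set, recalled in Section 4.4. It does not use $\alpha$, so one might hope that it too remains sublinear.

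**Theorem 4** (Linear Bayes regret for Exp-UCRL). *Let $\mu$ have a density and bounded support. For all $T\ge1$ and $H\ge2$, there is a three-state model with a fixed initial state and $\Lambda\le C_\mu T^2\log^2N$ in which Exp-UCRL has*

$$\mathbb E[\mathcal R(N)]\ge(H-1)T/16.$$

*This holds for every regularization $\eta>0$, every confidence level $\delta\in(0,1]$, and every norm bound $B$ that is valid $\mu$-almost surely.*

For a regular prior, Theorem 3 gives Exp-PSRL sublinear Bayes regret on the same models.

## 4 EXAMPLES OF HARD TRANSITION MODELS

### 4.1 Threshold MDPs

All our examples follow one template. The states are initial states $o_1,\dots,o_J$ and pairs $(x,g)\in\{0,1\}\times\mathbb R$. The actions are $0,1,\dots,K$. Given unit vectors $u_{ij}$, thresholds $b_{ij}$, a slope $\ell>0$ and a number $\xi\ge0$, set

$$M_\theta=\theta^\top,\qquad\psi(x,g)=\ell x+\xi g,\qquad\varphi(o_i,j)=u_{ij}\quad(j\ge1),$$

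with $\varphi=0$ elsewhere. Each base measure is the product of $\mathcal N(0,1)$ for $g$ with a measure for $x$. The latter is:

- $\delta_0+e^{-\ell b_{ij}}\delta_1$ at $(o_i,j)$ for $j\ge1$;
- $\delta_0+\delta_1$ at $(o_i,0)$;
- $\delta_x$ at the state $(x,g)$, for every action.

The reward is $x$ at $(x,g)$ and zero at initial states.

We call action $j\ge1$ at $o_i$ the *test* $(i,j)$. It *succeeds*, meaning that $x=1$, with probability

$$\frac1{1+e^{-\ell f_{ij}(\theta)}},\qquad f_{ij}(\theta)=\langle u_{ij},\theta\rangle-b_{ij}.$$

It also returns an independent $g\sim\mathcal N(\xi\langle u_{ij},\theta\rangle,1)$. Action $0$ succeeds with probability $1/2$. Only tests depend on $\theta$, and the value of a first action is $H-1$ times its success probability.

The variance of $\psi$ always lies in $[\xi^2,\xi^2+\ell^2/4]$. So $\Lambda=\xi^2+\ell^2/4$ is valid, and $\beta/\alpha\le1+\ell^2/(4\xi^2)$ when $\xi>0$. When $\xi=0$ we delete the coordinate $g$, leaving $J+2$ states.

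### 4.2 Spherical Shells

Fix $\rho\in(0,1/3]$ and radii $r_1>\dots>r_J\ge1$ with $r_1+3\rho\le2$ and $r_i-r_{i+1}\ge3\rho$. For each $i$, let $u_{i1},\dots,u_{iK}$ be any rotation of a fixed maximal $3\sqrt\rho$-separated subset of the unit sphere. Define the *core* $E_0=\{|\theta|\le1\}$, and the *shells* and *cells*

$$S_i=\{r_i+2\rho<|\theta|\le r_i+3\rho\},\qquad E_{ij}=\Big\{\theta\in S_i:\ \big|\theta/|\theta|-u_{ij}\big|\le\sqrt\rho/2\Big\}.$$

The core and the cells are pairwise disjoint. Up to constants depending on $d$, we have $K\asymp\rho^{-(d-1)/2}$ and $\mathrm{vol}(E_{ij})\asymp\rho^{(d+1)/2}$. In particular, the cells of each shell cover a fraction at least $c$ of all directions.

Take

$$b_{ij}=r_i+\rho,\qquad\ell=(2/\rho)\log(16T),\qquad\xi\in\{0,(32T)^{-1/2}\}.$$

Let $nJ\le T$. For $i=1,\dots,J$ in order, *phase $i$* consists of $n$ episodes started at $o_i$. Any remaining episodes start at $o_J$.

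The next lemma expresses a trade-off familiar from apple tasting (Helmbold et al., 2000). A test is costly to try if $\theta^\star$ is in the core, and costly to omit if $\theta^\star$ is in its cell.

**Lemma 2.** *For every prior $\mu$ and every algorithm,*

$$\mathbb E[\mathcal R(N)]\ge\frac{H-1}8\sum_{i,j}\min\{\mu(E_0),\ n\,\mu(E_{ij})\}.$$

*Proof.* We first check the signs of the tests. On $E_0$, every $f_{ij}$ is at most $-\rho$. Now let $\theta\in E_{ij}$. Use $1\le|\theta|\le2$ and the identity $\langle u,\theta\rangle=|\theta|\big(1-\tfrac12\big|\theta/|\theta|-u\big|^2\big)$ for unit $u$. We obtain:

- $f_{ij}(\theta)\ge2\rho-\rho/4-\rho\ge\rho/2$.
- For $j'\ne j$, the direction of $\theta$ is at distance at least $\frac52\sqrt\rho$ from $u_{ij'}$. Hence $f_{ij'}(\theta)\le3\rho-\frac{25}8\rho-\rho\le-\rho$.
- For $i'<i$ and any $j'$, we have $f_{i'j'}(\theta)\le r_i+3\rho-r_{i'}-\rho\le-\rho$.

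Thus on $E_0$ every use of a test costs at least $(H-1)/4$. On $E_{ij}$, every episode of phase $i$ that does not use test $(i,j)$ costs at least $(H-1)/4$.

Run the algorithm in a reference environment where all tests fail and return $g\sim\mathcal N(0,1)$, with the other transitions unchanged. Let $p_{ij}$ be the probability that it uses test $(i,j)$ during phase $i$.

Suppose that $|\theta|\le2$ and that a test has $f(\theta)\le-\rho$. The KL divergence from its reference outcome to its outcome under $\theta$ is at most

$$\log(1+e^{-\ell\rho})+2\xi^2\le\frac1{8T}.$$

For $\theta\in E_0$, the chain rule and Pinsker's inequality put the two interactions within total variation $1/4$. So test $(i,j)$ is used with probability at least $p_{ij}-1/4$.

For $\theta\in E_{ij}$, stop the interaction at the end of phase $i$, or when test $(i,j)$ is first selected, before its outcome is seen. The same total variation bound holds for the stopped interaction. So the test is omitted throughout phase $i$ with probability at least $3/4-p_{ij}$.

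The regret of every episode is nonnegative. Therefore

$$\mathbb E[\mathcal R(N)]\ge\frac{H-1}4\sum_{i,j}\Big[\mu(E_0)\big(p_{ij}-\tfrac14\big)_++n\,\mu(E_{ij})\big(\tfrac34-p_{ij}\big)_+\Big].$$

The two positive parts sum to at least $1/2$. ∎

*Proof of Theorem 2, except the $\sqrt T$ term.* Constants here may depend on $\mu$. Let $r$ be the largest radius with $\mu(|\theta|\le r)=1/2$. Rescaling $\theta$ can be absorbed into $\varphi$ and changes $\Lambda$ by a constant factor, so assume $r=1$. Then $\mu(E_0)=1/2$ and $\mu(1<|\theta|\le2)>0$.

Let $\mu'\le\mu$ be the measure whose density is the minimum of $1$ and the density of $\mu$. Put $\rho=1/m$ for a large integer $m$. The candidate shells

$$\{1+k\rho<|\theta|\le1+(k+1)\rho\},\qquad2\le k\le m-1,$$

have total $\mu'$-mass at least $c$. Any family of them whose indices $k$ agree modulo $3$ is admissible in the construction.

By averaging over rotations, we can choose the directions so that $\sum_j\mu'(E_{ij})\ge c\,\mu'(S_i)$ for each $i$. If $n\le m^{(d+1)/2}$, then $n\mu'(E_{ij})\le n\,\mathrm{vol}(E_{ij})\le C$. Each minimum in Lemma 2 is then at least $c\,n\mu'(E_{ij})$, and

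$$\mathbb E[\mathcal R(N)]\ge cHn\sum_{i=1}^J\mu'(S_i). \tag{4}$$

For (a), take $m=\lceil T^{2/(d+1)}\rceil$, $n=T$ and $J=1$. Use the heaviest candidate shell, whose mass is at least $c/m$. Then (4) gives $cHT^{(d-1)/(d+1)}$.

For (b), take $m=\lceil T^{2/(d+3)}\rceil$ and $n=\lfloor T/m\rfloor$, so that $n\le m^{(d+1)/2}$. Use the heaviest residue class, which has $J\le m$ shells and mass at least $c$. Then (4) gives $cHT^{(d+1)/(d+3)}$.

In both cases $\ell^2\le CT^{4/3}\log^2T$. For large $T$ this gives $\Lambda\le T^2$, and $\beta/\alpha\le1+8T\ell^2\le T^3$ when $\xi>0$. ∎

**Remark 2** (Sharpness in $D$). Let $1\le D\le cT^{2/(d-1)}$. Take for $\mu$ the equal mixture of the uniform laws on $E_0$ and on $\{1<|\theta|\le1+1/D\}$. This prior is $CD$-regular, and each cell inside the annulus has mass at least $cD\rho^{(d+1)/2}$. Consider two choices.

- For a fixed initial state, take $\rho=(DT)^{-2/(d+1)}$, $J=1$, $r_1=1$ and $n=T$.
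- For changing initial states, take $\rho=(D^2T)^{-2/(d+3)}$, $J=\lfloor1/(3D\rho)\rfloor$, $r_i=1+3\rho(J-i)$ and $n=\lfloor T/J\rfloor$.

In both cases $3\rho\le1/D$ and $n\mu(E_{ij})\ge c$, so Lemma 2 gives $cHJK$. This is of order $H(DT)^{(d-1)/(d+1)}$ in the first case and $HD^{(d-1)/(d+3)}T^{(d+1)/(d+3)}$ in the second.

### 4.3 A Single Weak Test

The remaining $\sqrt T$ term matters only for $d=2$ and follows from a standard two-point argument.

*End of the proof of Theorem 2.* Use one initial state and one test, with direction $e_1$ and threshold a median $b$ of $\theta_1^\star$. For small $c_0>0$, both sets

$$E_\pm=\{\pm(\theta_1-b)\ge c_0,\ |\theta|\le1/c_0\}$$

have positive prior mass. Take $\ell=c_1/\sqrt T$ and $\xi\in\{0,\ell\}$.

In the reference environment, the test returns a fair bit and $g\sim\mathcal N(0,1)$. Its KL divergence to the outcome under $\theta$ is at most $\ell^2(\theta_1-b)^2/8+\xi^2\theta_1^2/2$. For small $c_1$, the interaction under any $\theta\in E_\pm$ is therefore within total variation $1/4$ of the reference.

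The test is optimal on $E_+$ and action $0$ is optimal on $E_-$. In each case the other action costs at least $cH\ell$. As in Lemma 2, each episode contributes at least $\frac12cH\ell\min\{\mu(E_+),\mu(E_-)\}$ to the Bayes regret. The total is at least $c_\mu H\sqrt T$. ∎

### 4.4 Ordered Thresholds

In a threshold MDP, the penalty of Exp-UCRL is $\frac\eta2|\theta|^2$. Let

$$F(\theta)=-\log(\text{likelihood of }\theta)+\tfrac\eta2|\theta|^2,$$

and let $\hat\theta$ be its minimizer. The confidence set of Chowdhury et al. (2021) consists of the $\theta$ satisfying

$$\sum\mathrm{KL}\big(P_{\hat\theta}(\cdot|s,a)\,\|\,P_\theta(\cdot|s,a)\big)+\tfrac\eta2|\theta-\hat\theta|^2\le\tfrac\eta2B^2+\log(2C_{\mathbb A,n}/\delta).$$

The sum is over past transitions, and their normalizing ratio satisfies $C_{\mathbb A,n}\ge1$.

The left side is the Bregman divergence of $F$ at its minimizer, so it equals $F(\theta)-F(\hat\theta)$. With finitely many states, $F\ge0$. Hence the set contains every $\theta$ with $|\theta|\le B$ and likelihood at least $1/2$.

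*Proof of Theorem 4.* Let $B_0\le B$ be the essential supremum of $|\theta^\star|$, and let $b$ be a median of $\theta_1^\star$. Since $\mu$ has a density, $|b|<B_0$. Put

$$\rho=\frac{B_0-b}{T+1},\qquad\ell=(2/\rho)\log(16N),\qquad\xi=0.$$

Use one initial state and $T$ tests, all in direction $e_1$, with thresholds $b_j=b+j\rho$. Modify the reward so that action $j$ earns $j/(8T)$ at the initial state.

Suppose that, before episode $t$, only tests with index greater than $j=T-t+1$ have been used, and all have failed. The parameter $(b_j+\rho/2)e_1$ has norm at most $B_0$. Its likelihood is at least $1-T/(16N)\ge1/2$, so it lies in the confidence set. Under this parameter, test $j$ has value at least

$$H-1+\frac j{8T}-\frac1{16T}.$$

No action of smaller index has such a value under any parameter. So the algorithm chooses a test of index at least $j$. By induction, it keeps choosing tests as long as they fail.

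With prior probability $1/2$ we have $\theta_1^\star\le b$. In that case, with probability at least $1/2$, no test ever succeeds. Each episode then costs at least $(H-1)/2-1/8-1/16\ge(H-1)/4$. ∎

## 5 PROOF: THEOREM 3

Part (b) combines Theorem 1 with the information-theoretic method of Russo and Van Roy (2016). Foster et al. (2021) use related Hellinger comparisons to analyze posterior sampling. Part (a) needs a different potential, which follows only the parameters that mispredict the outcome of their own optimal policy. It uses a fractional power of the likelihood, a device familiar from Bayesian consistency (Walker and Hjort, 2001), in the analysis only.

Let $\mathcal H_t$ be the history before episode $t$, and let $y_t$ be the trajectory of that episode. With stationary starts, $Q_\theta^\pi$ and $V_\theta^\pi$ refer to the common initial law. With arbitrary starts, we include $s_1^t$ in $\mathcal H_t$, and they refer to that state. Define

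$$W_t(\theta)=\prod_{\tau<t}\frac{q_\theta^{\pi^\tau}(y_\tau)}{q_{\theta^\star}^{\pi^\tau}(y_\tau)},\qquad\overline W_t=\int W_t\,d\mu.$$

Then $\mu_t=W_t\,\mu/\overline W_t$. If $\mathbb P_\theta$ is the law of $\mathcal H_t$ under $\theta$, then $W_t(\theta)=d\mathbb P_\theta/d\mathbb P_{\theta^\star}$. Given $\mathcal H_t$, the parameters $\theta^\star$ and $\tilde\theta_t$ are independent with law $\mu_t$.

**Step 1: Regularity of the Posterior** Let $\mu\le D\lambda$ with $\lambda$ log-concave. By (3), the probability measure $\lambda_t\propto W_t\lambda$ is log-concave. Moreover $\mu_t\le D_t\lambda_t$, where

$$D_t=D\,\frac{\int W_t\,d\lambda}{\int W_t\,d\mu}.$$

The fraction is the likelihood ratio between the marginal laws of $\mathcal H_t$ under the priors $\lambda$ and $\mu$. It is therefore $\mathcal H_t$-measurable, almost surely finite, and of mean one. Thus

$$\mu_t\text{ is }D_t\text{-regular},\qquad\mathbb E D_t=D. \tag{5}$$

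**Step 2: Controlling the Normalizing Constant** We claim that, for $t\le T+1$ and $\delta\in(0,1]$,

$$\mathbb P\Big(\log(1/\overline W_t)>C\big(L+\log(1/\delta)\big)\Big)\le\delta. \tag{6}$$

By (2) and the chain rule, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le N\Lambda|\theta-\theta'|^2/2$. Partition $\mathbb R^d$ into cubes of side $r=\delta/\sqrt{dN\Lambda}$. Let $\square$ be the cube containing $\theta^\star$, and let $\mathbb P_\square$ be the average of $\mathbb P_\theta$ under $\mu(\cdot\,|\,\square)$.

Pinsker's inequality and convexity give $\mathrm{TV}(\mathbb P_{\theta^\star},\mathbb P_\square)\le\delta/2$. The event $\{d\mathbb P_\square/d\mathbb P_{\theta^\star}<1/2\}$ has $\mathbb P_{\theta^\star}$-probability at most twice this distance. So $\overline W_t\ge\mu(\square)/2$ except with probability $\delta$.

Let $\sigma^2=\mathbb E|\theta^\star|^2$. Except with probability $\delta$, we have $|\theta^\star|\le\sigma/\sqrt\delta$. This ball meets at most

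$$\mathcal N=\big(2+2\sigma/(r\sqrt\delta)\big)^d$$

cubes. Those of mass below $\delta/\mathcal N$ have total mass at most $\delta$. Hence $\overline W_t\ge\delta/(2\mathcal N)$ except with probability $3\delta$. Replacing $\delta$ by $\delta/3$ proves (6). Integrating the tail gives

$$\mathbb E\log(1/\overline W_{T+1})\le CL. \tag{7}$$

**Step 3: Arbitrary Starts** Condition on $\mathcal H_t$, and put

$$\overline Q^\pi=\int Q_{\theta'}^\pi\,\mu_t(d\theta'),\qquad\iota_t(\theta)=\int\mathrm{KL}\big(Q_{\theta'}^{\pi_\theta}\,\|\,\overline Q^{\pi_\theta}\big)\,\mu_t(d\theta'),\qquad I_t=\int\iota_t\,d\mu_t.$$

Since $\overline W_t/\overline W_{t+1}=(dQ_{\theta^\star}^{\pi^t}/d\overline Q^{\pi^t})(y_t)$, we have $\mathbb EI_t=\mathbb E\log(\overline W_t/\overline W_{t+1})$. So (7) gives $\sum_t\mathbb EI_t\le CL$.

Returns lie in $[0,H]$, so the conditional expected regret of episode $t$ is

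$$\int\Big(V_\theta^{\pi_\theta}-\int V_{\theta'}^{\pi_\theta}\,\mu_t(d\theta')\Big)\mu_t(d\theta)\le H\int\mathrm{TV}\big(Q_\theta^{\pi_\theta},\overline Q^{\pi_\theta}\big)\,\mu_t(d\theta).$$

Apply Theorem 1 to $\mu_t$, and fix $x>0$. Where $n_{\mu_t}>x$, bound the total variation by $1$. Elsewhere, bound it by $\sqrt{8n_{\mu_t}\iota_t}$. Integrating the tail bound in Theorem 1(i) gives $\int\min(n_{\mu_t},x)\,d\mu_t\le CD_t^\omega x^\omega$. By Cauchy–Schwarz, the conditional regret is at most

$$CH\Big(D_t^\omega x^{\omega-1}+\sqrt{D_t^\omega x^\omega I_t}\Big).$$

By (5) and Jensen's inequality, $\mathbb ED_t^\omega\le D^\omega$. Summing over $t$ and using Cauchy–Schwarz again,

$$\mathbb E[\mathcal R(N)]\le CH\Big(TD^\omega x^{\omega-1}+\sqrt{TD^\omega x^\omega L}\Big).$$

Choose $x=(TD^\omega/L)^{1/(2-\omega)}$. Since $2-\omega=(d+3)/(d+1)$, this proves part (b).

**Step 4: A Potential for Stationary Starts** For $\varepsilon\in(0,1)$, define

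$$\mathcal B_\varepsilon=\big\{\theta:\mathrm{TV}(Q_\theta^{\pi_\theta},Q_{\theta^\star}^{\pi_\theta})>\varepsilon\big\},\qquad m_t(\varepsilon)=\mu_t(\mathcal B_\varepsilon).$$

The set $\mathcal B_\varepsilon$ depends on $\theta^\star$ but, by stationarity, not on $t$. Since $\tilde\theta_t$ and $\theta^\star$ have the same law,

$$\mathbb E[\mathcal R(N)]=\sum_t\mathbb E\Big[V_{\tilde\theta_t}^{\pi^t}-V_{\theta^\star}^{\pi^t}\Big]\le H\int_0^1\sum_t\mathbb E\,m_t(\varepsilon)\,d\varepsilon. \tag{8}$$

Fix $\varepsilon$ and drop it from the notation. By (6), there is a number $\Gamma$ with $2\le\Gamma\le CL$ such that

$$\mathbb P\big(\overline W_t<Te^{-\Gamma}\big)\le1/T\qquad\text{for all }t\le T. \tag{9}$$

Consider the potential

$$\Phi_t=e^{-\Gamma}+\int_{\mathcal B}W_t^{1-1/\Gamma}\,d\mu.$$

For probability densities $p$ and $p_\star$, the weighted AM–GM inequality gives

$$\int p^{1-1/\Gamma}p_\star^{1/\Gamma}\le\int\Big[\big(1-\tfrac2\Gamma\big)p+\tfrac2\Gamma\sqrt{pp_\star}\Big]=1-\frac{\mathrm{Hel}^2(p,p_\star)}\Gamma.$$

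Given $(\theta^\star,\mathcal H_t)$, the policy is $\pi_\theta$ with $\theta\sim\mu_t$, and the trajectory has law $Q_{\theta^\star}^{\pi_\theta}$. Therefore $\mathbb E[\Phi_{t+1}\,|\,\theta^\star,\mathcal H_t]\le\Phi_t-\Delta_t$, where

$$\Delta_t=\frac1\Gamma\int\!\!\int_{\mathcal B}W_t(\theta')^{1-1/\Gamma}\,\mathrm{Hel}^2\big(Q_{\theta'}^{\pi_\theta},Q_{\theta^\star}^{\pi_\theta}\big)\,\mu(d\theta')\,\mu_t(d\theta)\ge0.$$

Using $\log z\le z-1$, together with $\Phi_1\le2$ and $\Phi_{T+1}\ge e^{-\Gamma}$, we obtain

$$\sum_{t=1}^T\mathbb E\frac{\Delta_t}{\Phi_t}\le\mathbb E\log\frac{\Phi_1}{\Phi_{T+1}}\le2\Gamma. \tag{10}$$

**Step 5: Bounding the Drift from Below** Let $G_t$ be the event that

$$\overline W_t\ge Te^{-\Gamma},\qquad m_t\ge1/T,\qquad m_t\ge2\mu_t(W_t>e^\Gamma).$$

We first show that its complement contributes little. Exchanging $\theta^\star$ and $\tilde\theta_t$ inverts $W_t(\tilde\theta_t)$ and preserves their joint law with $\mathcal H_t$. Hence, by (9),

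$$\mathbb E\,\mu_t(W_t>e^\Gamma)=\mathbb E\,\mu_t(W_t<e^{-\Gamma})\le\mathbb E\min\{1,e^{-\Gamma}/\overline W_t\}\le2/T.$$

Considering the three ways in which $G_t$ can fail gives

$$\mathbb E[m_t\mathbf 1_{G_t^c}]\le\frac1T+\frac1T+\frac4T=\frac6T. \tag{11}$$

Now work on $G_t$, where $\overline W_tm_t\ge e^{-\Gamma}$. For all $w\ge0$ we have $w^{1-1/\Gamma}\le e(w+e^{-\Gamma})$. Thus

$$\Phi_t\le e\,\overline W_tm_t+(1+e)e^{-\Gamma}\le(1+2e)\,\overline W_tm_t. \tag{12}$$

Let $\mathcal B'=\mathcal B\cap\{W_t\le e^\Gamma\}$ and $\nu=\mu_t(\cdot\,|\,\mathcal B')$. We have $\mu_t(\mathcal B')\ge m_t/2$, so $\nu$ is $(2D_t/m_t)$-regular. On $\mathcal B'$ we also have $W_t^{1-1/\Gamma}\ge W_t/e$. Restricting both integrals in $\Delta_t$ to $\mathcal B'$ yields

$$\Delta_t\ge\frac{\overline W_t\,m_t^2}{4e\Gamma}\iint\mathrm{Hel}^2\big(Q_{\theta'}^{\pi_\theta},Q_{\theta^\star}^{\pi_\theta}\big)\,\nu(d\theta')\,\nu(d\theta). \tag{13}$$

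Note that $\omega/(1-\omega)=(d-1)/2$. By Theorem 1(i), at least half of the $\nu$-mass satisfies

$$n_\nu(\theta)\le x:=C(D_t/m_t)^{(d-1)/2}.$$

For each such $\theta\in\mathcal B'$, apply Theorem 1(ii) with $\pi=\pi_\theta$ and $Q=Q_{\theta^\star}^{\pi_\theta}$. It shows that the inner integral in (13) is at least $\varepsilon^2/(8x)$. Combining this with (12),

$$\frac{\Delta_t}{\Phi_t}\ge\frac{c\,\varepsilon^2}\Gamma\,m_t^{(d+1)/2}D_t^{-(d-1)/2}\qquad\text{on }G_t. \tag{14}$$

**Final Step** Since $1-\omega=2/(d+1)$, inequality (14) can be written as

$$m_t\mathbf 1_{G_t}\le D_t^\omega\left(\frac{C\Gamma}{\varepsilon^2}\cdot\frac{\Delta_t}{\Phi_t}\right)^{1-\omega}.$$

Sum over $t$, take expectations and apply Hölder's inequality. With (5), (10) and (11), this gives

$$\sum_{t=1}^T\mathbb E\,m_t(\varepsilon)\le6+(DT)^\omega\left(\frac{C\Gamma^2}{\varepsilon^2}\right)^{1-\omega}\le\Xi\,\varepsilon^{-4/(d+1)},\qquad\Xi=C(DT)^\omega L^{4/(d+1)}.$$

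The same sum is at most $T$. By (8),

$$\mathbb E[\mathcal R(N)]\le H\int_0^1\min\big\{T,\ \Xi\,\varepsilon^{-4/(d+1)}\big\}\,d\varepsilon.$$

For $d\ge4$, the integral is at most $5\Xi$. For $d=3$, splitting at $\varepsilon=1/T$ bounds it by $1+\Xi\log T$. For $d=2$, splitting at $\varepsilon=(\Xi/T)^{3/4}$ bounds it by $4T^{1/4}\Xi^{3/4}$. These are the three cases of part (a). ∎

## 6 CONCLUDING REMARKS

Under a regular prior, posterior sampling learns bilinear exponential family MDPs with no minimum curvature. It attains the optimal exponent of $T$ whether or not the initial states are stationary. The price of dropping the assumption is an exponent that grows with $d$, and Theorem 2 shows that no choice of prior density avoids it.

Several questions remain. Our bounds differ by logarithmic factors, and we have not determined how the constants depend on $d$. The optimal dependence on $D$ is open for $d=2$ with stationary starts. The lower bounds use the base measure to shift the thresholds of the tests, so the exponents may be smaller when one base measure is shared by all state-action pairs.

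## References

M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. In *AISTATS*, 2021.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

P. Boudart, P. Gaillard, and A. Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.

V.-E. Brunel. Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620, 2017.

S. R. Chowdhury, A. Gopalan, and O.-A. Maillard. Reinforcement learning in parametric MDPs with exponential families. In *AISTATS*, 2021.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. In *COLT*, 2019.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

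B. Efron. The convex hull of a random set of points. *Biometrika*, 52:331–343, 1965.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. In *ICML*, 2020.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *NeurIPS*, 2010.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund. An information-theoretic analysis of Thompson sampling for logistic bandits. arXiv:2412.02861, 2024.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 2023.

D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161:85–139, 2000.

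A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44:2756–2779, 2016.

S. Kim, J. Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

G. Li, J. Li, A. Kabra, N. Srebro, Z. Wang, and Z. Yang. Exponential family model-based reinforcement learning via score matching. In *NeurIPS*, 2022.

L.-F. Li, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. arXiv:2405.17061, 2024.

S. Liu, A. Ayoub, F. Sentenac, X. Tan, and C. Szepesvári. Almost free: Self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112, 2024.

G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. In *NeurIPS*, 2022.

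I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NeurIPS*, 2013.

R. Ouhamma, D. Basu, and O.-A. Maillard. Bilinear exponential family of MDPs: Frequentist regret bound with tractable exploration and planning. arXiv:2210.02087, 2022.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

S. Walker and N. L. Hjort. On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, 63:811–821, 2001.
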